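\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\nbd}{\mathit{not}\,}

\title{How to Split a Logic Program That Does Not Saturate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding whether a finite propositional disjunctive logic program has a stable
model is complete for the second level of the polynomial hierarchy. The
standard proof uses \emph{saturation}: the atoms of many disjunctions depend on
a common atom, which in turn depends on them. Splitting can speed up the
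computation of stable models, but it is of no help inside a strongly connected
component of the dependency graph.

We show that a component with no large saturation pattern can still be split,
in a weaker sense. If a program has $n$ atoms and no saturation pattern of
order greater than $k\ge1$, then the stability of a model can be checked in time
$n^{O(k)}$, times a polynomial in the size of the program. Head-cycle-free
programs contain no such pattern at all. A dichotomy follows for classes of
programs that are specified by their positive dependency graphs and their pairs
of atoms sharing a head. Suppose such a class is closed under deletions and
under merging adjacent, mutually dependent atoms that belong to no such pair. If
it contains arbitrarily large saturation patterns, then checking stability is
coNP-complete and the existence of a stable model is $\Sigma_2^p$-complete.
Otherwise the first problem is in P and the second is in NP.
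\end{abstract}

\section{Introduction}

Disjunction makes Answer Set Programming (ASP) both expressive and expensive.
Checking that a given model of a disjunctive program is stable is
coNP-complete, and deciding whether a stable model exists is
$\Sigma_2^p$-complete \cite{EG95}. One way to lower the cost is to split the
program and evaluate its parts one after the other \cite{LT94}.
Ben-Eliyahu-Zohary \cite{BEZ21} showed how to compute a smallest nonempty
splitting set, and relaxed the notion of a splitting set for Head-Cycle-Free
(HCF) programs. She also proposed, on the basis of experiments, that the lack of
a small splitting set is a source of difficulty in computing stable models.
Her work suggests two questions, which we take up here.

The first question is how far splitting can be relaxed. Neither kind of
splitting set considered in \cite{BEZ21} can divide a strongly connected
component, although that is where the hard part of a stability check takes
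place. We show that a component can be cut into layers, each of which becomes a
splitting set once the values of certain interface atoms are fixed. An interface
may contain many atoms, but only $n^{O(k)}$ assignments to it have to be tried.
Here $n$ is the number of atoms and $k\ge1$ bounds the \emph{saturation number}.
This is the largest number of disjoint pairs of atoms, each pair sharing a head,
that are tied in both directions to one connected hub in their component. We
obtain a polynomial-time stability check for every fixed $k$
(Theorem~\ref{main}). HCF programs have saturation number~$0$. Already at
saturation number~$1$, a single component may contain arbitrarily many disjoint
disjunctions and exponentially many minimal unfounded sets.

The second question is which structure does make stable models hard to compute.
Failure to split is not enough, since our algorithm handles programs that have
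no nontrivial splitting set. We answer this question for all classes of programs
that, like the HCF class, are specified by dependency arcs and head pairs and
are closed under deletions and a restricted form of merging. For these classes
saturation is the only source of hardness in the stability check. Either the
class contains all the saturation encodings of Eiter and Gottlob \cite{EG95}, or
stability can be checked in polynomial time and the existence of a stable model
is in NP (Theorem~\ref{dichotomy}).

All our results concern the worst case and finite propositional programs. The
constant in the exponent $O(k)$ is very large, so the algorithm is meant to
locate the boundary of tractability and not to be run as it stands.

\section{Preliminaries}

\subsection{Disjunctive Logic Programs and Stable Models}

A \emph{program} $\PP$ is a finite set of propositional rules
\[
 h_1\mid\dots\mid h_p\ \leftarrow\ b_1,\dots,b_q,\ \nbd c_1,\dots,\nbd c_s .
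\]
The $h_i$ form the \emph{head} and the $b_i$ the \emph{positive body}. A rule
with an empty head is an \emph{integrity rule}. We write $\|\PP\|$ for the size
of $\PP$ and $n\ge2$ for its number of atoms. For a set of atoms $M$, the reduct
$\PP^M$ is obtained by dropping the rules in which some $c_i$ belongs to $M$ and
erasing the negated atoms from the others. The set $M$ is a \emph{stable model}
if it is a minimal model of $\PP^M$.

Let $M$ be a model of $\PP$. Every rule whose body is true in $M$ gives a
\emph{clause} $(H,B)$, where $H\ne\emptyset$ consists of the head atoms that are
in $M$, and $B$ is the positive body. We call $H$ and $B$ the head and the body
of the clause. A set $L\subseteq M$ \emph{satisfies} the clause if
\[
 H\subseteq L\quad\text{implies}\quad B\cap L\ne\emptyset .
\]
Clauses with $H\cap B\neq\emptyset$ are always satisfied, and we discard them. A
set that satisfies all the clauses is \emph{unfounded}. This says exactly that
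$M\setminus L$ is a model of $\PP^M$. Hence $M$ is stable if and only if it has
no nonempty unfounded subset \cite{LRS97}.

\subsection{Programs and graphs}

The \emph{dependency graph} of $\PP$ has the atoms as vertices. It has an arc
from $b$ to $h\ne b$ whenever some rule has $b$ in its positive body and $h$ in
its head. Unlike \cite{BEZ21}, we draw no arcs for negated atoms. A \emph{head
pair} is a set of two atoms that occur together in a head. The dependency graph
and the head pairs together form the \emph{skeleton} of $\PP$. The program is HCF
if no head pair lies within a strongly connected component (SCC) \cite{BD94}.

A \emph{loop} is a nonempty set of atoms that induces a strongly connected
subgraph. Single atoms count as loops. The following observation is well known
\cite{LRS97,LL03}.

\begin{lemma}\label{loop}
Every minimal nonempty unfounded set $L$ is a loop.
\end{lemma}
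\begin{proof}
Let $L'$ be an SCC with no incoming arcs in the subgraph induced by $L$. If a
clause has $H\subseteq L'$, then some $b\in B$ is in $L$. There is an arc from
$b$ into $H$, so $b\in L'$. Thus $L'$ is unfounded, and $L'=L$.
\end{proof}

In an undirected graph, $N(X)$ is the set of vertices outside $X$ that have a
neighbor in $X$. A vertex set is \emph{connected} if it induces a connected
subgraph, and its \emph{components} are those of the subgraph it induces. We use
two standard facts.

\begin{fact}\label{indep}
Suppose each of $m$ objects points to at most $d$ others, or each is pointed to
by at most $d$ others. Then there are at least $m/(2d+1)$ objects none of which
points to another of them.
\end{fact}

Indeed, every subgraph of the underlying graph has a vertex of degree at most
$2d$, so $2d+1$ colors suffice to color it.

\begin{fact}[Menger's theorem and \cite{Per68}]\label{gammoid}
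Fix a vertex set $N$ in a graph. Call a vertex set $X$ \emph{independent} if there
are $|X|$ vertex-disjoint paths from $N$ to $X$, where a path may be a single
vertex. These are the independent sets of a matroid. The rank of a set $F$ is the
least size of a vertex set that meets all paths from $N$ to $F$. Ranks, closures
and such vertex sets can be computed in polynomial time by maximum flow.
\end{fact}

\subsection{Splitting Sets}

A set of atoms $U$ is a \emph{splitting set} if it contains all the atoms of every
rule whose head meets $U$ \cite{LT94}. It is a \emph{g-splitting set} if it
contains the body atoms of every such rule \cite{BEZ21}. Sets of either kind are
unions of SCCs.

\begin{ex}[Running Example]\label{ring}
For $m\ge2$, the \emph{ring} has the following rules, with $i$ taken modulo $m$:
\[
 a_i\mid b_i\leftarrow,\qquad v_i\leftarrow a_i,b_i,\qquad
 a_i\leftarrow v_{i+1},\qquad b_i\leftarrow v_{i+1}.
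\]
Its dependency graph is strongly connected. So it has only the two trivial
g-splitting sets, and $m$ disjoint head pairs lie in its one SCC. The model
consisting of all atoms has $2^m$ minimal nonempty unfounded subsets. Each
consists of all the $v_i$ and one atom from every head pair.
\end{ex}

\section{Between Saturation and Dependency Graphs}

\begin{defi}[Saturation Pattern]
A \emph{saturation pattern of order $m\ge1$} consists of $m$ disjoint head pairs
and a set $W$ of other atoms, the \emph{hub}, such that:
\begin{enumerate}
\item the hub and the $m$ pairs lie in one SCC;
\item the hub is connected when the directions of the arcs are ignored;
\item each of the $2m$ paired atoms has an arc to $W$ and an arc from $W$.
\end{enumerate}
The \emph{saturation number} $\sat(\PP)$ is the largest order of such a pattern,
or $0$ if there is none. It depends only on the skeleton.
\end{defi}

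We can test for a pattern of order $m$ in time $n^{2m}\|\PP\|^{O(1)}$: choose the
pairs, remove them from their SCC, and try each remaining undirected component as
the hub.

\begin{ex}\label{path}
The ring has saturation number $1$. A hub for $\{a_i,b_i\}$ must contain $v_i$ and
$v_{i+1}$, and removing a second pair disconnects these two atoms.

For another example, take a path $p_1,\dots,p_m$ with arcs in both directions.
Attach any nondisjunctive program that shares only $p_1$ with the path, and add any
set of rules of the form $p_i\mid q\leftarrow$. Every head pair meets the path, and
a connected set has at most two neighbors on the path. So the saturation number is
at most $2$.
\end{ex}

From now until Theorem~\ref{main} we fix a program $\PP$, a model $M$, and an
integer $k\ge1$ with $\sat(\PP)\le k$. We also fix a \emph{root} $\rho\in M$, and
look for an unfounded set that contains it.

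Let $K$ be the SCC of $\rho$ in the subgraph induced by $M$, and let $G$ be the
underlying undirected graph on $K$. Keep only the clauses with $H\subseteq K$, and
replace each body $B$ by $B\cap K$. Then \emph{trim} the heads. As long as a head
contains distinct atoms $u,v$ such that every loop in $K$ containing $\rho$ and $u$
also contains $v$, delete $v$ from that head. The condition is easy to test, since
it says that $v=\rho$, or that removing $v$ from $K$ leaves $u$ outside the SCC of
$\rho$.

A \emph{solution} is a subset of $K$ that contains $\rho$ and satisfies the trimmed
clauses. Trimming strengthens the clauses, so every solution is unfounded.
Conversely, every unfounded loop containing $\rho$ is a connected solution. From
here on a \emph{clause} is a trimmed clause, and a \emph{pair} is a set of two
atoms in a trimmed head. We have the following properties.
\begin{description}
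\item[(P1)] If $\{a,b\}$ is a pair, then $a,b\ne\rho$. Some loop in $K$ contains
$\rho$ and $a$ but not $b$, and the same holds with $a$ and $b$ exchanged.
\item[(P2)] In a clause, every atom of $H$ is adjacent in $G$ to every atom of $B$.
Consequently, deleting from a solution some components that do not contain $\rho$
leaves a solution.
\end{description}

\begin{defi}[Free Set]
A set $X\subseteq K\setminus\{\rho\}$ is \emph{free} if every $x\in X$ is joined to
$\rho$ by a path in $G$ that contains no other atom of $X$. A family of disjoint
pairs is free if its union is. The \emph{leaf number} $\ell(A)$ of a set
$A\subseteq K$ is the largest size of a free subset of $A$.
\end{defi}

Subsets of free sets are free, so $\ell(A\cup A')\le\ell(A)+\ell(A')$. The next
lemma is the only place where the bound on the saturation number is used directly.

\begin{lemma}\label{freepairs}
A free family of disjoint pairs has at most $9k$ members.
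\end{lemma}
\begin{proof}
Let the family have $m$ members and union $X$. By (P1), for each $x\in X$ there are
directed paths in $K$ from $x$ to $\rho$ and from $\rho$ to $x$ that avoid the
partner of $x$. On each of the two paths, walk away from $x$ and stop at the first
other atom of $X\cup\{\rho\}$. If that atom is in $X$, it belongs to another pair of
the family, and we let the pair of $x$ point to that pair. Each pair points to at
most four others. By Fact~\ref{indep} there is a subfamily of at least $m/9$ pairs
with no pointers among them. Let $X'$ be its union.

Let $W$ be the component of $\rho$ in $G-X'$. Since $X$ is free, $W$ contains
$X\setminus X'$. So for $x\in X'$ both walks stop in $W$, and all their atoms other
than $x$ lie in $W$. Thus $x$ has an arc to $W$ and an arc from $W$. We have found a
saturation pattern, and so $m/9\le k$.
\end{proof}

Allowing a few more roots changes little.

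\begin{lemma}\label{roots}
Let $\rho\in\Omega\subseteq K$ and $X\subseteq K\setminus\Omega$. Suppose every
$x\in X$ is joined to $\Omega$ by a path that contains no other atom of $X$. Then $X$
can be made free by removing at most $2(|\Omega|-1)$ atoms.
\end{lemma}
\begin{proof}
Call a component of $G-X$ \emph{rooted} if it meets $\Omega$. Every $x\in X$ is
adjacent to a rooted component. If there is only one, then $X$ is free.

Otherwise, take a path in $G$ between two different rooted components, and let
$x_1,\dots,x_p$ be its atoms in $X$, in order. Let $Q_0$ and $Q_{p+1}$ be the
components at its ends. For $1\le i\le p$ choose a rooted component $Q_i$ adjacent
to $x_i$. For some $i$ we have $Q_i\ne Q_{i+1}$. Removing $x_i$ and $x_{i+1}$, as far
as they are defined, from $X$ unites these two components and preserves the
hypothesis. This step is needed at most $|\Omega|-1$ times.
\end{proof}

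A set of small leaf number may be large, but connected sets can meet it in only a
few ways.

\begin{lemma}\label{traces}
Let $\rho\in\Omega\subseteq K$ and $\ell(A)\le d$. Consider the sets $Y\subseteq K$
that contain $\rho$ and all of whose components meet $\Omega$. In time
$n^{O(d+|\Omega|)}$ we can compute a list that includes all the intersections
$Y\cap A$.
\end{lemma}
\begin{proof}
Given $Y$, put $\Omega'=Y\cap\Omega$, and let $\widehat Y$ be the set of atoms
reachable from $\Omega'$ in $G-(A\setminus Y)$. Then $Y\subseteq\widehat Y$ and
$\widehat Y\cap A=Y\cap A$. The set $X=N(\widehat Y)$ is contained in $A$ and
satisfies the hypothesis of Lemma~\ref{roots} for $\Omega'$. Hence
$|X|\le d+2|\Omega|$. Finally, $\widehat Y$ is the set of atoms reachable from
$\Omega'$ in $G-X$. So it suffices to try all choices of $\Omega'$ and $X$.
\end{proof}

\section{Relaxing the splitting set condition}

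We now cut $K$ into layers. There are two kinds of links to cut, namely the edges of
$G$ and the pairs. The edges can be cut by a few atoms. The pairs may need many
atoms, but we shall see that a set of small leaf number suffices.

\subsection{Cutting the dependency graph}

\begin{lemma}\label{separator}
Let $C\subseteq K$ be connected and contain $\rho$. In polynomial time we can find
$S\subseteq K\setminus C$ with $|S|\le200k$ and the following property. If $C'$ is
the component of $G-S$ that contains $C$, then no pair lies within $C'\setminus C$.
\end{lemma}
\begin{proof}
Use the matroid of Fact~\ref{gammoid} for the graph $G-C$ and the set $N(C)$. Choose
pairs $e_1,e_2,\ldots\subseteq K\setminus C$, each disjoint from the closure of the
union of the earlier ones, for as long as this is possible. Say that $m$ pairs are
chosen. The closure $F$ of their union meets every pair within $K\setminus C$ and
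has rank at most $2m$. Let $S$ be a set of at most $2m$ atoms that meets all paths
from $N(C)$ to $F$ in $G-C$. Then $C'\cap F=\emptyset$, so $S$ has the stated
property. It remains to prove that $m\le99k$.

Write $e_i=\{a_i,b_i\}$. By construction the pairs are disjoint, and each of
$\{a_1,\dots,a_m\}$ and $\{b_1,\dots,b_m\}$ is independent. In $G-C$, take disjoint
paths $P_i$ from $N(C)$ to the $a_i$, and separately take disjoint paths $Q_i$ from
$N(C)$ to the $b_i$. Each of these paths can be extended through $C$ to $\rho$. Every
index falls under at least one of three cases.

\begin{description}
\item[Case $b_i\notin P_i$ and $a_i\notin Q_i$.] Among these indices, let $i$ point
to $j$ if $b_j\in P_i$ or $a_j\in Q_i$. Each index is pointed to at most twice. A set
of indices with no pointers among them gives a free family, as the paths $P_i$ and
$Q_i$ show. By Fact~\ref{indep} and Lemma~\ref{freepairs}, this case has at most
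$45k$ indices.

\item[Case $b_i\in P_i$.] Let $I$ be the set of these indices. For $i\in I$, use (P1)
to choose a path from $a_i$ to $\rho$ that avoids $b_i$. Follow it until it first
meets $C$ or a path $P_j$ with $j\in I\setminus\{i\}$. In the latter event let $i$
point to $j$. Before it stops, the path meets no $e_j$ with $j\in I\setminus\{i\}$,
because $e_j\subseteq P_j$.

Choose $J\subseteq I$ with $|J|\ge|I|/3$ and no pointers within $J$. The pairs indexed
by $J$ form a free family. Indeed, $b_i$ is reached by the initial part of $P_i$, and
$a_i$ is reached along the chosen path, either from $C$ or from a path $P_j$ with
$j\notin J$. Such a $P_j$ meets none of these pairs. Hence $|I|\le27k$.

\item[Case $a_i\in Q_i$.] By symmetry there are at most $27k$ such indices.\qedhere
\end{description}
\end{proof}

Put $C_0=S_0=D_0=\{\rho\}$. As long as $C_{j-1}\ne K$, apply Lemma~\ref{separator} to
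$C=C_{j-1}$ and define
\[
 R_j=C'\setminus C_{j-1},\qquad S_j=N(C'),\qquad C_j=C'\cup S_j,\qquad
 D_j=S_{j-1}\cup R_j\cup S_j .
\]
We call $D_j$ the $j$th \emph{layer}. The set $C_j$ is connected and contains
$C_{j-1}$ and all its neighbors, so $C_t=K$ for some $t<n$. The construction has the
following properties.
\begin{description}
\item[(L1)] $|S_j|\le200k$, and no pair lies within $R_j$.
\item[(L2)] Every atom of $C_j$ with a neighbor outside $C_j$ is in $S_j$.
\item[(L3)] $N(R_j)\subseteq S_{j-1}\cup S_j$ and $N(S_j)\cap C_j\subseteq D_j$.
\end{description}
Here (L3) follows from (L2) for $j-1$.

\subsection{Cutting the heads}

A pair \emph{crosses} $C_j$ if exactly one of its atoms is in $C_j$. Its atoms may lie
in layers that are far apart. We shall meet all crossing pairs with the help of sets
that resemble the path in Example~\ref{path}.

\begin{defi}[Line]
Let $X\subseteq K\setminus\{\rho\}$ be connected, and suppose $N(X)$ consists of
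exactly two atoms $z,z'$. A \emph{passage} of $X$ is a path from $z$ to $z'$ whose
interior is nonempty and lies in $X$. The \emph{line} of $X$ is the set of atoms of
$X$ that lie on every passage. Single atoms other than $\rho$ also count as lines.
\end{defi}

Such a set $X$ is a component of $G-\{z,z'\}$. So there are $O(n^3)$ lines, and they
can be listed in polynomial time.

\begin{lemma}\label{line}
Every line has leaf number at most $2$.
\end{lemma}
\begin{proof}
Let $u_1,u_2,u_3$ be atoms of the line of $X$, in their order on a passage $\pi$.
Suppose a path from $\rho$ to $u_2$ avoids $u_1$ and $u_3$. It must visit $\{z,z'\}$,
and after its last visit it stays in $X$. If that visit is to $z$, then continuing
from $u_2$ along $\pi$ yields a passage that avoids $u_1$. If it is to $z'$, we get in
the same way a passage that avoids $u_3$. Both are impossible.
\end{proof}

Conversely, a large set of small leaf number has many atoms on lines that are
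determined by its other atoms. For $Z\subseteq K\setminus\{\rho\}$ and $v\in Z$, let
$X_v$ be the component of $v$ after $\rho$ and the atoms of $Z\setminus\{v\}$ are
removed from $G$. Let $\Lambda(Z)$ be the union of $Z$ and the lines of all those
$X_v$ that have exactly two neighbors. Thus $\Lambda(Z)$ is a union of at most $2|Z|$
lines.

\begin{lemma}\label{predict}
Every nonempty $J\subseteq K\setminus\{\rho\}$ has a subset $J'$ such that
$J'\subseteq\Lambda(J\setminus J')$ and $|J'|\ge|J|/4-9\ell(J)$.
\end{lemma}
\begin{proof}
Form a graph $G^*$ on $J\cup\{\rho\}$, in which two atoms are adjacent if a path of $G$
with no interior atom in $J\cup\{\rho\}$ joins them. This graph is connected. Choose a
spanning tree with the largest possible number $l$ of leaves. The leaves other than
$\rho$ form a free set, so $l\le\ell(J)+1$.

Call a vertex \emph{plain} if it has degree $2$ in the tree. Fewer than $2l$ vertices
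are not plain, and the plain ones form fewer than $2l$ paths. Let $u$ lie on such a
path, with at least two further plain vertices on each side. We claim that $u$ has
degree $2$ in $G^*$. Suppose $uy$ is an edge outside the tree, and let the tree path
from $u$ to $y$ begin with $u,x,x'$. Replace the edge $xx'$ by $uy$. Then $x$ becomes a
leaf. If $x'=y$, no leaf is lost. Otherwise $x'$ becomes a leaf too, and only $y$ can
cease to be one. In both cases the number of leaves grows, which proves the claim.

A path of $p$ plain vertices therefore contains at least $(p-7)/4$ disjoint blocks of
four consecutive vertices of degree $2$ in $G^*$. After we discard a block containing
$\rho$, if there is one, at least $|J|/4-4l-1\ge|J|/4-9\ell(J)$ blocks remain. Write
each block as $z,u,v,z'$, let $J'$ consist of the atoms $u$, and put $Z=J\setminus J'$.

Consider one block. In $G^*$ the neighbors of $u$ are $z,v$, and those of $v$ are
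$u,z'$. Since $z,v,z'\in Z$, we have $X_v\cap J=\{u,v\}$ and $N(X_v)=\{z,z'\}$. Suppose
a passage of $X_v$ avoids $u$. If it contains $v$, then $z$ and $v$ are adjacent in
$G^*$, which is false. Otherwise its interior lies in a component of
$X_v\setminus\{u,v\}$, and that component is adjacent to $u$ or to $v$. Then $uz'$ or
$vz$ is an edge of $G^*$, which is also false. So $u$ is on the line of $X_v$.
\end{proof}

\begin{lemma}\label{cover}
For each $0\le j\le t$ we can compute in polynomial time a set $A_j\supseteq S_j$ that
meets every pair crossing $C_j$ and has $\ell(A_j)=O(k)$.
\end{lemma}
\begin{proof}
Let $E$ be the set of pairs that cross $C_j$ and avoid $S_j$. Call the atom in $C_j$ the
\emph{inner} atom of such a pair, and the other one its \emph{outer} atom. The proof
has three steps.

1. \emph{Suppose a family of disjoint pairs from $E$ has a free set of inner atoms and a
free set of outer atoms. Then it has at most $409k$ members.}

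Put $\Omega=S_j\cup\{\rho\}$. From each atom of the family, follow the path to $\rho$
given by freeness until it first meets $\Omega$. By (L2), a path from an inner atom has
not left $C_j$ by then, and a path from an outer atom has not entered
$C_j\setminus S_j$. So these paths contain no other atom of the family. By
Lemma~\ref{roots}, removing at most $400k$ pairs leaves a free family, and
Lemma~\ref{freepairs} gives the bound.

2. Put $m=10^6k$ and $\varepsilon=1/(8m\cdot3^{m/k})$. Note that $1/\varepsilon=O(k)$.
\emph{For every probability distribution on $E$, some line meets a random pair with
probability greater than $\varepsilon$.}

Suppose not, and draw $m$ pairs independently. Call the sample \emph{bad} if for one of
the two sides, inner or outer, there are disjoint index sets $I,I'$ with $|I'|=k$ such
that the following holds. All atoms of that side with index in $I'$ lie in
$\Lambda(Z)$, where $Z$ is the set of atoms of that side with index in $I$. Once the
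draws in $I$ are fixed, each draw in $I'$ meets $\Lambda(Z)$ with probability at most
$2m\varepsilon$, independently of the others. So the sample is bad with probability at
most
\[
 2\cdot3^m\,(2m\varepsilon)^k=2\cdot4^{-k}<1 .
\]

Fix a sample that is not bad. Since $Z\subseteq\Lambda(Z)$, on each side fewer than $k$
draws repeat an earlier atom. Discarding these draws leaves at least $m-2k$ disjoint
pairs. Let $J$ be any set of at least $40k$ of their atoms, all on one side. The subset
$J'$ of Lemma~\ref{predict} has fewer than $k$ elements, as the sample is not bad. Hence
$9\ell(J)>|J|/4-k$, and so $\ell(J)>|J|/40$. Apply this to all the inner atoms, and keep
the pairs of a largest free subset. Then apply it to the outer atoms of the pairs that
were kept. We obtain a family as in Step~1 with at least $(m-2k)/1600>409k$ members, a
contradiction.

3. Solve the following linear program, which has a variable $x_\lambda\ge0$ for each
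line $\lambda$:
\[
 \text{minimize }\sum_\lambda x_\lambda\qquad\text{subject to}\qquad
 \sum_{\lambda:\,\lambda\cap e\ne\emptyset}x_\lambda\ge1\quad\text{for all }e\in E.
\]
It is feasible because single atoms are lines. Let $\tau$ be its value. By duality there
are nonnegative weights on $E$, of total $\tau$, such that the pairs meeting any one line
have weight at most $1$. If $\tau>0$, dividing the weights by $\tau$ and applying Step~2
gives $\tau<1/\varepsilon$.

Let $A$ be the set of atoms $u$ with $\sum_{\lambda\ni u}x_\lambda\ge1/2$. It meets every
pair in $E$. If $X\subseteq A$ is free, then by Lemma~\ref{line}
\[
 |X|/2\ \le\ \sum_\lambda x_\lambda\,|\lambda\cap X|\ \le\ 2\tau .
\]
So $A_j=A\cup S_j$ has leaf number at most $4/\varepsilon+200k$.
\end{proof}

\subsection{Evaluating one layer}

For $1\le j\le t$ define the \emph{interface} $Z_j=A_{j-1}\cup A_j$, and put
$U_j=R_j\setminus Z_j$. The next lemma says that, for the trimmed clauses, $U_j$ becomes
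a splitting set defined by nondisjunctive rules once the values on the interface are
fixed.

\begin{lemma}\label{split}
We have $N(U_j)\subseteq Z_j$. If the head of a clause $(H,B)$ contains an atom
$u\in U_j$, then $H\setminus\{u\}\subseteq Z_j$ and $B\subseteq U_j\cup Z_j$.
\end{lemma}
\begin{proof}
The first claim follows from (L3), and with (P2) it gives the claim about $B$. Let
$v\in H\setminus\{u\}$. By (L1), $v\notin R_j$. If $v\in S_j$, then $v\in A_j$. Otherwise
$\{u,v\}$ crosses $C_{j-1}$ or $C_j$, so it meets $Z_j$. Since $u\notin Z_j$, we get
$v\in Z_j$.
\end{proof}

Call a connected solution \emph{maximal} if no other connected solution contains it.

\begin{lemma}\label{lists}
For $1\le j\le t$ we can compute in time $n^{O(k)}\|\PP\|^{O(1)}$ a list $\mathcal E_j$ of
$n^{O(k)}$ subsets of $D_j$ such that:
\begin{enumerate}
\item $L\cap D_j\in\mathcal E_j$ for every maximal connected solution $L$;
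\item every component of every member of $\mathcal E_j$ meets $S_{j-1}\cup S_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We show how to compute $L\cap D_j$ from $T=L\cap Z_j$. Consider the sets
$Y\subseteq U_j$ for which $T\cup Y$ satisfies all clauses whose heads meet $U_j$. By
Lemma~\ref{split} these sets are closed under union, and they include $\emptyset$ and
$L\cap U_j$. We find the largest one, $Y^*$, by starting from $U_j$ and repeatedly
deleting the one head atom in $U_j$ of a violated clause of this kind.

The set $L\cup Y^*$ is a solution. It satisfies the clauses whose heads meet $U_j$ by the
choice of $Y^*$, and in all other clauses the added atoms occur only in the body. By (P2)
its component containing $\rho$ is a solution too, and by maximality that component is
$L$. So $L$ contains every component of $Y^*$ that has a neighbor in $T$. Conversely, a
path in $L$ from an atom of $U_j$ to $\rho$ stays in $Y^*$ until it leaves $U_j$, and it
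leaves through $T$. Thus $L\cap U_j$ is exactly the union of these components. This
determines $L\cap D_j$, because $D_j\subseteq U_j\cup Z_j$.

Since $\ell(Z_j)=O(k)$, Lemma~\ref{traces} with $\Omega=\{\rho\}$ lists $n^{O(k)}$
possibilities for $T$. Carry out the computation for each, and keep the results that have
property~2. The set $L\cap D_j$ is kept, since by (L3) a path in $L$ from $R_j$ to $\rho$
leaves $R_j$ through $S_{j-1}\cup S_j$.
\end{proof}

\section{Checking stability as a search problem}

It remains to choose one member from each list so that the choices fit together. We cannot
try all combinations: the ring has exponentially many maximal connected solutions. Instead
we search level by level, and keep only one of any partial solutions that look alike from
the layers still to come.

Put $\Omega_j=\{\rho\}\cup S_{j-1}\cup S_j$. By Lemma~\ref{traces} we can compute a list
$\mathcal T_j$ of $n^{O(k)}$ subsets of $A_j\setminus C_j$ that includes
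$L\cap(A_j\setminus C_j)$ for every connected solution $L$. A clause is \emph{inside} $C_j$
if $H\cup B\subseteq C_j$. A set is \emph{safe} if it contains no head of a clause with an
empty body. Every subset of a solution is safe.

\begin{description}
\item[State Space.] A state of level $j$ is a subset of $C_j$ that contains $\rho$.
\item[Initial State.] The only state of level $0$ is $\{\rho\}$.
\item[Actions.] Take a state $Y$ of level $j-1$ and a set $E\in\mathcal E_j$ that agrees with
$Y$ on $S_{j-1}$. Delete from $Y\cup E$ the components that do not meet $\Omega_j$. If the
result satisfies all clauses inside $C_j$, it is a \emph{candidate} of level $j$.
\item[Pruning.] The \emph{signature} of a candidate $Y'$ is $(Y'\cap D_j,\ Y'\cap A_j)$. For
each signature and each $T\in\mathcal T_j$, keep one candidate $Y'$ with that signature such
that $Y'\cup T$ is safe, if there is one. The candidates kept are the states of level $j$.
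\item[Goal Test.] A goal is a state of level $t$ that is a solution.
\end{description}

\begin{pro}\label{search}
The search takes time $n^{O(k)}\|\PP\|^{O(1)}$. If a connected solution exists, the search
reaches a goal.
\end{pro}
\begin{proof}
By property~2 of Lemma~\ref{lists}, an action deletes no atom of $E$. So the first entry of a
signature is a member of $\mathcal E_j$. Every component of a candidate meets $\Omega_j$, and
$|\Omega_j|=O(k)$. So by Lemma~\ref{traces} the second entry takes $n^{O(k)}$ values. Hence
each level has $n^{O(k)}$ states, and the time bound follows.

Now fix a maximal connected solution $L$. Call $Y\subseteq C_j$ \emph{good} for level $j$ if
$Y\cap D_j=L\cap D_j$ and $Y\cup(L\setminus C_j)$ is a solution. We prove by induction that
every level has a good state. A good state of level $t$ is a goal.

\medskip\noindent\textbf{Case $j=0$.} The initial state is good.

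\medskip\noindent\textbf{Induction Step.} Let $Y$ be a good state of level $j-1$. Apply the
action with $E=L\cap D_j$, and let $Y'$ be the result. The set
\[
 Y\cup E\cup(L\setminus C_j)=Y\cup(L\setminus C_{j-1})
\]
is a solution. The deleted components avoid $S_j$ and $\rho$, so by (L2) they are also
components of this solution. By (P2), $L'=Y'\cup(L\setminus C_j)$ is a solution. Thus $Y'$ is
a good candidate.

Let $T=L\cap(A_j\setminus C_j)$. The set $Y'\cup T$ is safe, being a subset of $L'$. So there
is a state $Y''$ with the signature of $Y'$ such that $Y''\cup T$ is safe. To see that $Y''$ is
good, we check that $L''=Y''\cup(L\setminus C_j)$ satisfies each clause $(H,B)$.
\begin{enumerate}
\item Suppose the clause is inside $C_j$. Then it is satisfied because $Y''$ is a candidate.
\item Suppose it is not inside $C_j$, and $B\ne\emptyset$. By (P2), each of its atoms is within
distance $2$ of an atom outside $C_j$. By (L2) and (L3), its atoms in $C_j$ therefore lie in
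$D_j$. So $L''$ and $L'$ agree on all its atoms.
\item Suppose $B=\emptyset$. Any atom of $H\cap C_j$ and any atom of $H\setminus C_j$ form a pair
that crosses $C_j$. Hence $A_j$ contains all of $H\cap C_j$ or all of $H\setminus C_j$. In the
first case $L''$ and $L'$ agree on $H$. In the second case $H\subseteq L''$ would give
$H\subseteq Y''\cup T$, which is impossible since that set is safe.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[Stability Checking]\label{main}
There is an algorithm that, given a program $\PP$ with $n$ atoms and a model $M$ of $\PP$, either
confirms that $M$ is stable or returns a nonempty unfounded subset of $M$. It runs in time
$n^{O(k)}\|\PP\|^{O(1)}$, where $k=\max(1,\sat(\PP))$.
\end{theorem}
\begin{proof}
Compute $k$ by testing for patterns of order $1,2,\dots$. Then run the search for every root
$\rho\in M$. Any goal is a nonempty unfounded set. If $M$ is not stable, then by
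Lemma~\ref{loop} it contains an unfounded loop. This loop is a connected solution when any of
its atoms is the root, so by Proposition~\ref{search} one of the searches reaches a goal.
\end{proof}

\begin{cor}\label{easy}
For programs whose saturation number is bounded by a constant, stability can be checked in
polynomial time and the existence of a stable model is in \textup{NP}. If such a program has no
negation and no integrity rules, one of its stable models can be computed in polynomial time.
\end{cor}
\begin{proof}
For existence, guess a model and check it. For the last claim, start with the set of all atoms,
which is a model. Removing an unfounded set leaves a model, so at most $n$ removals lead to a
stable one.
\end{proof}

\section{Saturation as the only obstruction}

We now show that, among classes of skeletons closed under the following operations,
Corollary~\ref{easy} covers every tractable case unless $\mathrm P=\mathrm{NP}$.

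\begin{defi}[Minor]
A \emph{minor} of a skeleton is obtained by a sequence of the following operations, up to renaming
of atoms.
\begin{enumerate}
\item Delete an arc, a head pair, or an atom together with its arcs and head pairs.
\item Take an arc that lies on a directed cycle and whose two ends belong to no head pair. Merge its
ends into one atom, which inherits their arcs to and from the other atoms.
\end{enumerate}
The \emph{flower} $F_m$ is the skeleton with atoms $w,y_1,\bar y_1,\dots,y_m,\bar y_m$, head pairs
$\{y_i,\bar y_i\}$, and arcs in both directions between $w$ and every other atom.
\end{defi}

The skeletons of nondisjunctive programs, of HCF programs, and of programs with SCCs of a given
maximum size all form minor-closed classes. By the next lemma, so do the skeletons of saturation
number at most $k$.

\begin{lemma}\label{minor}
For $m\ge1$, a skeleton has $F_m$ as a minor if and only if it has a saturation pattern of order $m$.
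\end{lemma}
\begin{proof}
Given a pattern, delete all head pairs except its own. The hub lies in an SCC, so every arc within it
lies on a directed cycle, and this remains true after merging. Since the hub is connected, we can
merge it into one atom $w$. Deleting the surplus atoms and arcs leaves $F_m$.

Conversely, $F_m$ has a pattern of order $m$, and a pattern that exists after an operation gives one
that exists before it. This is clear for deletions. A merged atom is in no head pair, and the two
atoms it came from were adjacent and in one SCC. If it belongs to the hub, replace it there by these
two atoms.
\end{proof}

\begin{theorem}[Dichotomy]\label{dichotomy}
Let $\mathcal C$ be a minor-closed class of skeletons, and consider all programs whose skeleton is in
$\mathcal C$.
\begin{enumerate}
\item Suppose some flower is not in $\mathcal C$. Then checking stability is in \textup P and the
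existence of a stable model is in \textup{NP}. For programs with no negation and no integrity rules,
a stable model can be computed in polynomial time.
\item Suppose all flowers are in $\mathcal C$. Then these three problems are \textup{coNP}-complete,
$\Sigma_2^p$-complete and \textup{NP}-hard, respectively.
\end{enumerate}
\end{theorem}
\begin{proof}
1. If $F_m\notin\mathcal C$, then by Lemma~\ref{minor} every skeleton in $\mathcal C$ has saturation
number less than $m$. Apply Corollary~\ref{easy}.

2. Membership in coNP and in $\Sigma_2^p$ holds for all programs. For hardness we recall the encoding
of Eiter and Gottlob \cite{EG95}. Let $\exists X\,\forall Y\,\varphi$ be given, with $\varphi$ in
disjunctive normal form, and use an atom $\bar v$ for each literal $\neg v$. Take the rules
\[
 v\mid\bar v\leftarrow\quad(v\in X\cup Y),\qquad
 y\leftarrow w,\quad \bar y\leftarrow w\quad(y\in Y),\qquad
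 w\leftarrow\theta\quad(\theta\text{ a term of }\varphi).
\]
The skeleton is obtained from a flower by deleting arcs, so it is in $\mathcal C$. A minimal model
that contains $w$ contains all the atoms for $Y$ and exactly one of $x,\bar x$ for each $x\in X$. A
model of this form properly contains another model if and only if some assignment to $Y$ falsifies
$\varphi$ under the chosen assignment to $X$. Now add the rule $\leftarrow\nbd w$, which does not
change the skeleton. The resulting program has a stable model if and only if
$\exists X\,\forall Y\,\varphi$ is true.

For the other two problems, let $X=\emptyset$ and omit the integrity rule. If $\varphi$ is valid, the
set of all atoms is the only model. Otherwise that set is not stable. So validity can be decided by
checking that set, or by computing any stable model.
\end{proof}

Two further consequences need no closure assumption. First, unless $\Sigma_2^p=\mathrm{NP}$,
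\emph{every} polynomial-time many-one reduction from a $\Sigma_2^p$-complete problem to the existence
of stable models must produce arbitrarily large saturation patterns. This is immediate from
Corollary~\ref{easy}. Second, the program built above from a formula with $k$ variables has
saturation number at most $k$. So under the Exponential Time Hypothesis \cite{IPZ01}, stability
cannot be checked in time $2^{o(k)}\|\PP\|^{O(1)}$. Our bound is $2^{O(k\log n)}\|\PP\|^{O(1)}$.

Note that part~2 of Theorem~\ref{dichotomy} is a statement about classes. An individual program with
a large saturation number may well be easy.

\section{Related Work}

Splitting sets are due to Lifschitz and Turner \cite{LT94}. The g-splitting sets of \cite{BEZ21} let a
head cross the split, and the decomposition theorem proved there assumes an HCF program. Ji et al.\
\cite{JWHY15} split at an arbitrary set, at the price of new atoms whose number may be exponential.
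Our layers cut through both SCCs and heads and need no new atoms. They are built for one given model,
whose stability they serve to check.

The closest algorithmic result we know is that of Fichte and Szeider \cite{FS15}. If deleting $k$ atoms
makes a program nondisjunctive, they check stability in time $O(2^k\|\PP\|)$. Those atoms meet every
head pair, so the saturation number is then at most $k$. The ring shows that there is no bound in the
other direction, even within one SCC. For fixed $k$ our polynomial class is therefore larger, while
their dependence on $k$ is better.

Two other tractable classes depend on the rules themselves and not only on the skeleton. One consists
of the head-elementary-set-free programs \cite{GLL11}. These extend HCF programs and admit polynomial
minimal model checking \cite{ABFP14}, but recognizing them is coNP-complete \cite{FP10}. The other
consists of the programs whose incidence graph has bounded treewidth \cite{GPW10}. Our theorem does
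not subsume either result. Truszczy\'nski \cite{Tru11} classifies the complexity of disjunctive
programs by the arities of their rules. Bliem, Ordyniak and Woltran \cite{BOW16} use the saturation
encoding to show that bounding treewidth or the usual directed width measures of the dependency graph
leaves the existence problem $\Sigma_2^p$-complete. Theorem~\ref{dichotomy} gives a converse for
minor-closed classes of skeletons, where containing that encoding is the only reason for such hardness.

Several of our tools are borrowed. The fact behind Lemma~\ref{predict}, that a graph whose spanning
trees have few leaves consists mostly of long paths, goes back to work such as that of Kleitman and West
\cite{KW91}. The passage in Lemma~\ref{cover} from a packing bound to a fractional cover, and then to a
cover, follows the scheme of Alon and Kleitman \cite{AK92}. Keeping one partial solution for each
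behavior on the two sides of a cut is familiar from dynamic programming for Boolean-width \cite{BTV11}.

\section{Conclusions}

This paper makes two contributions. The first is a relaxed form of splitting that works inside a
strongly connected component. Its interfaces are measured by the number of assignments that matter,
and not by the number of atoms they contain. It gives a polynomial stability check for all programs of
bounded saturation number, and for each bound these programs can be recognized in polynomial time. The
second is a dichotomy for minor-closed classes of skeletons, in which the flowers of the saturation
encoding are the only obstruction to that check.

We have not determined whether the factor $n^{O(k)}$ can be replaced by a function of $k$ alone, nor
what happens for classes that are closed under deletions only.

\end{document}
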